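\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\Pm}{\mathcal{P}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\N}{\mathcal{N}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Concentration without Independence\\ via a One-Step Recursion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the concentration theorem of Esposito and Mondelli for dependent random variables. That theorem controls the tails of a function with bounded differences through a Hellinger integral, and it tensorises this integral in two ways: one for arbitrary processes and one for Markov chains. The original argument runs a recursion for each tensorisation and quotes McDiarmid's inequality, which rests on a third recursion. We replace all three with one inequality between consecutive terms of a numerical sequence, proved in a single line. All constants and free exponents are retained. Since this inequality does not use the Markov property, it also extends the Markovian bound to every process. We illustrate the extension on a process for which neither of the original tensorisations gives any information.
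\end{abstract}

\section{Introduction}

Let $X^n=(X_1,\ldots,X_n)$ have joint law $\Pm$, and let $\Q=\bigotimes_{i=1}^n\Pm_{X_i}$ be the product of its marginals. Consider a measurable function $f$ with bounded differences, that is,
\begin{equation}
|f(x^n)-f(y^n)|\leq c_i\quad\text{whenever $x^n$ and $y^n$ differ only in coordinate $i$},\label{eq:bd}
\end{equation}
and set $v=\sum_{i=1}^n c_i^2$. We assume $v>0$, since otherwise $f$ is constant. The independent case is governed by McDiarmid's inequality~\cite{mcdiarmid}:
\begin{equation}
\Q(|f-\Q(f)|\geq t)\leq 2\exp\left(-\frac{2t^2}{v}\right).\label{eq:mcd}
\end{equation}
Esposito and Mondelli~\cite[Theorem 1]{EM} showed that a bound of this form persists under any $\Pm\ll\Q$, with the dependence accounted for by the Hellinger integral $H_\alpha(\Pm\|\Q)$. They also bounded this $n$-dimensional integral by products of one-step quantities. For a general process, each factor is a worst case over the past. For a Markov chain, each factor is an average over the previous state, tuned by a sequence of H\"older exponents.

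The purpose of this paper is to prove their theorem more simply. The Markovian bound is obtained in~\cite{EM} by repeatedly disintegrating the law of the future of the chain and estimating the resulting nested integrals. We work only with the density of the first $i$ coordinates, and multiply its $\alpha$-th power by a weight that looks one step ahead. The expectations of these products form a numerical sequence that starts at $1$ and ends at $H_\alpha(\Pm\|\Q)$, and H\"older's inequality compares each term with the previous one (Lemma~\ref{lem:step}). Both tensorisations are special cases of the resulting bound. The same lemma, with constant weights, gives~\eqref{eq:mcd}, so that no concentration result has to be quoted.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:main} contains the theorem, the lemma and a comparison with the original proof. Section~\ref{sec:app} treats a non-Markovian example, and Section~\ref{sec:concl} concludes. The remaining proofs are in the appendices.

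\subsection{Related Work}\label{sec:related}

Concentration under dependence has been studied through transportation and coupling~\cite{marton,samson}, martingales~\cite{KR} and spectral gaps~\cite{FJS}. The Hoeffding inequality of~\cite{FJS} recently received a short proof in~\cite{kachaiev}. It concerns additive functionals of stationary chains, and does not cover the theorem considered here.

The closest work is~\cite{EM} itself, whose proof of the full theorem is the only one we know. We take from it the change of measure and the idea of assigning a pair of H\"older exponents to each coordinate. The change of measure appears earlier in, \emph{e.g.},~\cite{mironov,EGI}, and refinements based on data processing are given in~\cite{LFG}. The factors in the Markovian bound are the double norms of Hille and Tamarkin~\cite{HT}. Nested norms of this kind are used in~\cite{EM2} to estimate contraction coefficients, with an application to concentration that builds on~\cite{EM}.

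With constant weights, our recursion is the classical argument behind McDiarmid's inequality~\cite{hoeffding,mcdiarmid} and behind the composition rule for R\'enyi divergences~\cite[Proposition 1]{mironov}; see~\cite{FZ} for a supermartingale form of the latter. Inserting a weight to close a recursion is also a familiar device, as with Lyapunov functions or the Schur test. Our contribution is the choice of weight that reduces the whole of~\cite[Theorem 1]{EM} to this elementary pattern.

\section{Preliminaries}\label{sec:prelim}

The $X_i$ take values in arbitrary measurable spaces, and all functions are measurable. We write $x^i=(x_1,\ldots,x_i)$ and $\mu(g)=\int g\,d\mu$, and we set $0\cdot\infty=0$. A function of $x^0$ is a constant. If $g$ is a function of $x^i$ and $1\leq p\leq\infty$, then $\|g\|_{p,i}$ denotes its $L^p(\Pm_{X_i})$-norm in the variable $x_i$. This norm is a function of $x^{i-1}$.

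\subsection{Hellinger integrals and conditional laws}\label{sec:cond}

\begin{definition}[Hellinger integral]
For probability measures $\nu\ll\mu$ and $\gamma>1$, set
\begin{equation}
H_\gamma(\nu\|\mu)=\int\left(\frac{d\nu}{d\mu}\right)^\gamma d\mu.
\end{equation}
If $\nu\not\ll\mu$, set $H_\gamma(\nu\|\mu)=\infty$.
\end{definition}

Suppose that $\Pm\ll\Q$, and let $L_i$ be the density of $X^i$ with respect to $\bigotimes_{j\leq i}\Pm_{X_j}$. Thus $L_0=L_1=1$ and $L_n=d\Pm/d\Q$. A conditional density of $X_i$ given $X^{i-1}$, with respect to $\Pm_{X_i}$, is a function $r_i\geq0$ of $x^i$ such that $\|r_i\|_{1,i}=1$ and $L_i=L_{i-1}r_i$ holds $\Q$-a.e. We let $\Pm_{X_i|X^{i-1}}$ be the kernel with density $r_i$.\footnote{One choice is $r_i=L_i/\|L_i\|_{1,i}$ where the denominator is positive and finite, and $r_i=1$ elsewhere. The same formula for the pair $(X_{i-1},X_i)$ gives $\Pm_{X_i|X_{i-1}}$, and the Markov property says that this kernel is an admissible choice of $\Pm_{X_i|X^{i-1}}$. On countably generated spaces, such as Polish spaces, all versions of the conditional law agree $\Q$-a.e.\ on $\{L_{i-1}>0\}$, so~\eqref{eq:onestep} holds for every version.} As $L_{i-1}$ does not depend on $x_i$, it can be pulled out of the norm. Hence, for $\alpha>1$ and $1\leq p<\infty$,
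\begin{equation}
\|L_i^\alpha\|_{p,i}=L_{i-1}^\alpha\,H_{\alpha p}^{1/p}(\Pm_{X_i|X^{i-1}}\|\Pm_{X_i})\qquad\Q\text{-a.e.}\label{eq:onestep}
\end{equation}

\subsection{Hoeffding's lemma}

We also need the following one-dimensional estimate from~\cite{hoeffding}. Its standard proof is recalled in Appendix~\ref{app:hoeffding}.

\begin{lemma}\label{lem:hoeffding}
If $\mu$ is a probability measure and $g$ takes values in an interval of length $c$, then $\mu(e^{\lambda g})\leq e^{\lambda\mu(g)+\lambda^2c^2/8}$ for all $\lambda\in\mathbb{R}$.
\end{lemma}

\section{Main result}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $\Pm\ll\Q$, let $f$ satisfy~\eqref{eq:bd}, and let $t>0$, $\alpha>1$ and $\beta=\alpha/(\alpha-1)$. Then
\begin{equation}
\Pm(|f-\Q(f)|\geq t)\leq 2^{\frac1\beta}\exp\left(-\frac{2t^2}{\beta v}\right)H_\alpha^{\frac1\alpha}(\Pm\|\Q).\label{eq:tail}
\end{equation}
Furthermore, choose $\alpha_1\in[1,\infty]$ and $\alpha_2,\ldots,\alpha_n\in[1,\infty)$, and define $\beta_i$ by $1/\alpha_i+1/\beta_i=1$. Then
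\begin{equation}
H_\alpha(\Pm\|\Q)\leq\prod_{i=2}^n\sup_{x^{i-2}}\left\|H_{\alpha\alpha_i}^{1/\alpha_i}(\Pm_{X_i|X^{i-1}}\|\Pm_{X_i})\right\|_{\beta_{i-1},\,i-1}.\label{eq:tensor}
\end{equation}
In particular,
\begin{equation}
H_\alpha(\Pm\|\Q)\leq\prod_{i=2}^n\sup_{x^{i-1}}H_\alpha(\Pm_{X_i|X^{i-1}=x^{i-1}}\|\Pm_{X_i}),\label{eq:general}
\end{equation}
and, if $X^n$ is a Markov chain and $\alpha_1,\ldots,\alpha_{n-1}>1$,
\begin{equation}
H_\alpha(\Pm\|\Q)\leq\prod_{i=2}^n\left[\Pm_{X_{i-1}}\left(H_{\alpha\alpha_i}^{\beta_{i-1}/\alpha_i}(\Pm_{X_i|X_{i-1}}\|\Pm_{X_i})\right)\right]^{1/\beta_{i-1}}.\label{eq:markov}
\end{equation}
\end{theorem}

The first assertion of~\cite[Theorem 1]{EM} is~\eqref{eq:tail}. Its other two assertions are obtained by inserting~\eqref{eq:general} and~\eqref{eq:markov}, with $\alpha_n=1$, into~\eqref{eq:tail}. The value $\beta_1=1$, which is used in the proof in~\cite{EM}, corresponds to $\alpha_1=\infty$.

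Theorem~\ref{thm:main} is proved in Appendix~\ref{app:main} by making two substitutions in the following lemma.

\begin{lemma}[One-step recursion]\label{lem:step}
Let $G_0=1$. For $1\leq i\leq n$, let $\alpha_i,\beta_i\in[1,\infty]$ be conjugate exponents, let $G_i\geq0$ be a function of $x^i$, and let $h_i\geq0$ be a function of $x^{i-1}$, such that
\begin{equation}
\|G_i\|_{\alpha_i,i}\leq G_{i-1}h_i\qquad\Q\text{-a.e.}\label{eq:hyp}
\end{equation}
Then $\Q(G_n)\leq h_1\prod_{i=2}^nC_i$, where $C_i=\sup_{x^{i-2}}\|h_i\|_{\beta_{i-1},i-1}$.
\end{lemma}

\begin{proof}
Set $h_{n+1}=C_{n+1}=1$. For $1\leq i\leq n$, integrate first in $x_i$ and apply H\"older's inequality, followed by~\eqref{eq:hyp}:
\begin{equation}
\Q(G_ih_{i+1})\leq\Q\big(\|G_i\|_{\alpha_i,i}\,\|h_{i+1}\|_{\beta_i,i}\big)\leq C_{i+1}\,\Q(G_{i-1}h_i).\label{eq:rec}
\end{equation}
The claim follows, because $\Q(G_0h_1)=h_1$ and $\Q(G_nh_{n+1})=\Q(G_n)$.
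\end{proof}

\begin{remark}[Comparison with the original proof]
In~\cite[Appendix A]{EM}, H\"older's inequality separates the $i$-th transition from the Hellinger integral of the whole future $(X_{i+1},\ldots,X_n)$. The remainder is a function, which is carried inside an $L^{\beta_i}$-norm. At the next stage it is disintegrated again, and the Markov property is used to detach it from the earlier coordinates. The argument is then adapted in~\cite[Appendix D]{EM} to obtain~\eqref{eq:general}.

In~\eqref{eq:rec}, the same exponents are used in the opposite direction, to separate the past from the next transition. By~\eqref{eq:hyp}, the norm of the past is controlled by the integrand of the preceding term. Only a number is therefore passed from one stage to the next. Conditional laws of the future and nested remainders do not arise, and the Markovian and general cases need no separate arguments.
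\end{remark}

\begin{remark}[The role of McDiarmid's inequality]
Taking $\Pm=\Q$ and $\alpha\to\infty$ in~\eqref{eq:tail} gives~\eqref{eq:mcd}. Every proof of the theorem must therefore either quote McDiarmid's inequality or establish it. Here it requires no further induction. If it is quoted, as in~\cite{EM}, then Lemma~\ref{lem:hoeffding} and Step 2 of Appendix~\ref{app:main} can be deleted. The proof then consists of the identity~\eqref{eq:onestep} and the two lines~\eqref{eq:rec} and~\eqref{eq:change}.
\end{remark}

\begin{remark}[The role of the Markov property]
An analogue of~\eqref{eq:markov} for general processes is set aside in~\cite[Appendix D]{EM} as too unwieldy to write down. Inequality~\eqref{eq:tensor} is such an analogue. The only effect of the Markov property is to make the supremum over $x^{i-2}$ redundant.
\end{remark}

\section{Application: a non-Markovian process}\label{sec:app}

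The following example, which is not needed for the proof, shows that~\eqref{eq:tensor} goes beyond its two special cases. Let $Z_1,\ldots,Z_n$ be independent standard Gaussians, with $n\geq3$, and let $0<\theta<1/3$. Set $X_1=Z_1$ and, for $i\geq2$,
\begin{equation}
X_i=\theta S_iX_{i-1}+\sqrt{1-\theta^2}\,Z_i,\qquad
S_i=\begin{cases}+1,&\text{if }\sum_{j<i}X_j^2\leq i,\\-1,&\text{otherwise.}\end{cases}
\end{equation}
The sign $S_i$ depends on the whole past, so~\eqref{eq:markov} does not apply. The computation in Appendix~\ref{app:gauss} shows that every factor in~\eqref{eq:general} is infinite. It also shows that, for $\alpha=2$ and $\alpha_i=\beta_i=2$, every factor in~\eqref{eq:tensor} equals $e^{\kappa}$, where
\begin{equation}
\kappa=-\frac14\ln\big((1-\theta^2)^3(1-9\theta^2)\big).\label{eq:kappa}
\end{equation}
Hence, if $f$ satisfies~\eqref{eq:bd} with $c_i=1/n$, then
\begin{equation}
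\Pm(|f-\Q(f)|\geq t)\leq\sqrt2\,\exp\left(-nt^2+\frac{(n-1)\kappa}{2}\right).
\end{equation}
This decays exponentially in $n$ when $t^2>\kappa/2$. For small $\theta$, the threshold is $\kappa/2=\frac32\theta^2+O(\theta^4)$.

\section{Conclusions}\label{sec:concl}

The theorem of~\cite{EM} passes from one coordinate to $n$ coordinates in three places: McDiarmid's inequality, the general tensorisation and the Markovian tensorisation. All three follow from the recursion~\eqref{eq:rec}, with no loss in the constants. The other ingredients are the one-line change of measure, which we keep from~\cite{EM}, and Hoeffding's lemma. The recursion also shows that the averaged tensorisation holds without the Markov assumption.

\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
\emph{Step 1: tensorisation.} In Lemma~\ref{lem:step}, take
\[
G_i=L_i^\alpha,\qquad h_1=1,\qquad h_i=H_{\alpha\alpha_i}^{1/\alpha_i}(\Pm_{X_i|X^{i-1}}\|\Pm_{X_i})\quad(i\geq2).
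\]
Condition~\eqref{eq:hyp} holds for $i=1$ because $L_1=1$, and for $i\geq2$ by~\eqref{eq:onestep}. Since $\Q(G_n)=H_\alpha(\Pm\|\Q)$, the conclusion of the lemma is~\eqref{eq:tensor}. The choice $\alpha_i=1$, $\beta_i=\infty$ for all $i$ gives~\eqref{eq:general}. For a Markov chain, $h_i$ depends on $x_{i-1}$ alone, and~\eqref{eq:tensor} reads as~\eqref{eq:markov}.

\emph{Step 2: the tail under $\Q$.} By~\eqref{eq:bd}, $f$ is bounded, and we may subtract a constant so that $\Q(f)=0$. Let $f_i(x^i)$ be the integral of $f$ over $x_{i+1},\ldots,x_n$ with respect to $\bigotimes_{j>i}\Pm_{X_j}$, so that $f_0=0$ and $f_n=f$. As a function of $x_i$, $f_i$ has $\Pm_{X_i}$-mean $f_{i-1}$ and, by~\eqref{eq:bd}, takes values in an interval of length $c_i$. Averaging the bounds of Lemma~\ref{lem:hoeffding} at $\lambda$ and $-\lambda$ shows that~\eqref{eq:hyp} holds with
\[
G_i=\cosh(\lambda f_i),\qquad h_i=e^{\lambda^2c_i^2/8},\qquad\alpha_i=1.
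\]
Lemma~\ref{lem:step} gives $\Q(\cosh(\lambda f))\leq e^{\lambda^2v/8}$. Take $\lambda=4t/v$. On $E=\{|f|\geq t\}$ we have $\cosh(\lambda f)\geq e^{\lambda t}/2$, and therefore
\[
\Q(E)\leq2e^{\lambda^2v/8-\lambda t}=2e^{-2t^2/v}.
\]

\emph{Step 3: change of measure.} By H\"older's inequality,
\begin{equation}
\Pm(E)=\Q(\mathbf{1}_EL_n)\leq\Q(E)^{\frac1\beta}H_\alpha^{\frac1\alpha}(\Pm\|\Q).\label{eq:change}
\end{equation}
Together with Step 2, this proves~\eqref{eq:tail}.
\end{proof}

\section{Proof of Lemma~\ref{lem:hoeffding}}\label{app:hoeffding}

\begin{proof}
Since $g$ is bounded, $\psi(\lambda)=\ln\mu(e^{\lambda g})$ is smooth, with $\psi(0)=0$ and $\psi'(0)=\mu(g)$. Its second derivative $\psi''(\lambda)$ is the variance of $g$ under the probability measure $e^{\lambda g-\psi(\lambda)}d\mu$. This is at most $c^2/4$, because $g$ stays within $c/2$ of the midpoint of the interval. Taylor's formula gives $\psi(\lambda)\leq\lambda\mu(g)+\lambda^2c^2/8$.
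\end{proof}

\section{Computations for Section~\ref{sec:app}}\label{app:gauss}

Changing the signs of all the $Z_j$ changes the signs of all the $X_j$ and leaves the $S_j$ unchanged. Thus $S_iX_{i-1}$ is symmetric, and its modulus is $|X_{i-1}|$. If $X_{i-1}$ is a standard Gaussian, then so is $S_iX_{i-1}$, and hence so is $X_i$. By induction, $\Q=\N(0,1)^{\otimes n}$. Moreover, $\Pm$ has a positive Lebesgue density, so $\Pm\ll\Q$.

Given $X^{i-1}=x^{i-1}$, the law of $X_i$ is $\N(\pm\theta x_{i-1},1-\theta^2)$. For either sign and any $\gamma>1$, completing the square gives
\[
H_\gamma(\Pm_{X_i|X^{i-1}=x^{i-1}}\|\Pm_{X_i})
=\frac{(1-\theta^2)^{(1-\gamma)/2}}{\sqrt{1+(\gamma-1)\theta^2}}
\exp\left(\frac{\gamma(\gamma-1)\theta^2x_{i-1}^2}{2\,(1+(\gamma-1)\theta^2)}\right).
\]
This is unbounded in $x_{i-1}$, so the factors in~\eqref{eq:general} are infinite. If $(\gamma-1)\theta<1$, its average over $x_{i-1}\sim\N(0,1)$ equals
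\[
(1-\theta^2)^{(1-\gamma)/2}\big(1-(\gamma-1)^2\theta^2\big)^{-1/2},
\]
whatever the value of $x^{i-2}$. For $\alpha=\alpha_i=\beta_{i-1}=2$, the $i$-th factor in~\eqref{eq:tensor} is the square root of this average at $\gamma=4$. It therefore equals $e^\kappa$, with $\kappa$ as in~\eqref{eq:kappa}.

\end{document}
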